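# A sharp cube-root sandwich theorem for relatively concave maps on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balaj and Luc solved a weak mixed variational relation problem under the hypothesis that one set-valued map is concave relative to another. We determine how far this hypothesis is from ordinary concavity, for maps on an interval with nonempty compact convex values in the unit ball of a finite-dimensional normed space. If the two maps are $\varepsilon$-close, a concave map fits between them after an enlargement of order $\varepsilon^{1/3}$. This order is optimal among bounds independent of the space, and no linear bound holds even in the plane.

**Keywords:** Variational relation; Concave set-valued map; Sandwich theorem; Hyers–Ulam stability

## 1. Introduction

Let $Y$ be a convex set, $Z$ a vector space and $P_1,P_2:Y\rightrightarrows Z$ two set-valued maps. Following Balaj and Luc [1, Definition 3], we call $P_1$ *$P_2$-concave* if

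$$P_1\Big(\sum_i\lambda_iy_i\Big)\subseteq\sum_i\lambda_iP_2(y_i)\tag{1}$$

for every finite convex combination of points of $Y$. The opposite inclusion defines *$P_2$-convexity*. A map $P$ is *concave* if it is $P$-concave. Relative concavity is the structural hypothesis of [1, Theorem 14], which gives solutions to the following problem, with $P_1,P_2$ allowed to depend also on the unknown:

(II) Find $\bar x\in X$ such that

(i) there are $\bar y\in Q_1(\bar x)$ and $\bar z\in P_1(\bar x,\bar y)$ satisfying $r_1(\bar x,\bar y,\bar z)$;

(ii) for each $y\in Q_2(\bar x)$ there is $z\in P_2(\bar x,y)$ satisfying $r_2(\bar x,y,z)$.

Here $Q_1,Q_2:X\rightrightarrows Y$, and $r_1,r_2$ are relations on $X\times Y\times Z$.

It is observed in [1] that $P_1$ is $P_2$-convex whenever a convex map lies between the two. For convex-valued $P_2$ the converse holds as well: take the map whose graph is the convex hull of the graph of $P_2$. Two questions then arise for (1). Can it be weakened in the existence theorem? Does it reduce, in the same way, to the presence of a concave map between $P_1$ and $P_2$?

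Both answers are negative, and we measure the second failure. From now on $Z$ is a finite-dimensional real normed space with closed unit ball $B$, and $P_1,P_2$ have nonempty compact convex values. Put

$$\gamma(P_1,P_2)=\inf\{c\ge0:\ P_1(y)\subseteq P(y)\subseteq P_2(y)+cB\text{ for some concave }P\text{ and all }y\}.$$

Let $\omega_Z(\varepsilon)$ be the supremum of $\gamma(P_1,P_2)$ over the pairs on $Y=[0,1]$ that satisfy (1) and

$$P_2(y)\subseteq B,\qquad P_2(y)\subseteq P_1(y)+\varepsilon B\qquad\text{for all }y.\tag{2}$$

Our main result is that there are absolute constants $c,C>0$ with

$$c\,\varepsilon^{1/3}\le\sup_Z\omega_Z(\varepsilon)\le C\,\varepsilon^{1/3}\qquad(0<\varepsilon\le1).\tag{3}$$

The upper bound needs neither continuity nor measurability. The lower bound is attained by Lipschitz maps whose values are polytopes in $\ell_\infty^m$, with $m$ of order $\varepsilon^{-1/3}$.

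For real functions on an interval, the analogue of (1) gives an exact sandwich, by a theorem of Baron, Matkowski and Nikodem [2]. Approximately convex functions obey the linear estimate of Hyers and Ulam [3]. That estimate deteriorates as the dimension of the domain grows (see [4]), whereas the domain in (3) is one-dimensional. Stability and sandwich theorems for *convex* set-valued maps are found in [5,6]. Approximately concave maps are studied in [7], where inclusions at midpoints are extended to other convex combinations. We know of no earlier sharp estimate of their distance from concave maps.

Section 2 shows that (1) cannot be weakened in the existence theorem for (II). Sections 3 and 4 prove the upper and the lower bound in (3). The last section treats Hyers–Ulam stability, Euclidean spaces and the plane.

## 2. Relative concavity

For $u\in Z^*$ write $h_i(y,u)=\max\{\langle u,z\rangle:z\in P_i(y)\}$, and let

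$$g_u(y)=\inf\Big\{\sum_i\lambda_ih_2(y_i,u):\ y=\sum_i\lambda_iy_i\text{ is a convex combination in }Y\Big\}$$

be the convex envelope of $h_2(\cdot,u)$.

**Lemma 1.** *The map $P_1$ is $P_2$-concave if and only if $h_1(\cdot,u)\le g_u$ for all $u\in Z^*$. In particular, a map with nonempty compact convex values is concave if and only if its support function is convex in $y$.*

**Proof.** Support functions respect Minkowski combinations, and inclusion of compact convex sets is equivalent to the inequality between their support functions. □

The support function of a concave map with arbitrary nonempty bounded values is also convex in $y$. Concave maps thus give functions convex in $y$ and in $u$ separately, that is, biconvex in the sense of Aumann and Hart [8]. Khovanskii and Novikov [9] use this description for convex-concave sets. The obstacle to a sandwich is that $g_u(y)$ need not be convex in $u$.

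We now recall [1, Theorem 14]. Let $X$ be a topological space and set
$$W(y)=\{x\in X:\ r_1(x,y,z)\text{ holds for some }z\in P_1(y)\}.$$
For maps $P_1,P_2$ independent of $x$, the theorem says that (II) is solvable under (1) and the following conditions:

(a) $Q_2$ has nonempty values and open fibers, some fiber has compact complement, and $\operatorname{co}Q_2(x)\subseteq Q_1(x)$ for all $x$;

(b) for each $y$, the set of pairs $(x,z)$ satisfying $r_2(x,y,z)$ is closed;

(c) if $r_1(x,y,z)$ holds, then $(y,z)$ is not a convex combination of pairs at which $r_2(x,\cdot,\cdot)$ fails;

(d) $\{x:x\in W(Q_1(x))\}$ is compact, and $W$ has the KKM property.

The KKM property means the following. If $\Gamma:Y\rightrightarrows X$ satisfies $W(\operatorname{co}E)\subseteq\Gamma(E)$ for all finite $E\subseteq Y$, then the closures of the sets $\Gamma(y)$ have the finite intersection property. Every upper semicontinuous map into $\mathbb R^d$ with nonempty compact convex values has this property [1, Proposition 4(iii)].

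**Theorem 2.** *Let $Y\subseteq\mathbb R^d$ be nonempty, compact and convex, and let $P_1,P_2:Y\rightrightarrows Z$ have nonempty compact convex values. Problem* (II) *is solvable for all $X,Q_1,Q_2,r_1,r_2$ satisfying* (a)–(d) *if and only if $P_1$ is $P_2$-concave.*

**Proof.** Sufficiency is the theorem just recalled. Suppose that (1) fails. By Lemma 1 there are $u\in Z^*$ and a convex combination $y_0=\sum_{i=1}^n\lambda_iy_i$ with
$$\sum_i\lambda_ih_2(y_i,u)<h_1(y_0,u).$$
Minimize the left side over all weights with barycenter $y_0$, take an extreme minimizer, and discard the zero weights. We may thus assume that $y_1,\dots,y_n$ are affinely independent and all $\lambda_i>0$. After a translation, $y_0=0$. Choose $b_i>h_2(y_i,u)$ and a selection $\zeta$ of $P_1$ such that $\sum_i\lambda_ib_i<\langle u,\zeta(0)\rangle$.

Let $|\cdot|$ be the Euclidean norm. Define $\kappa(x)=0$ for $|x|\le1$ and $\kappa(x)=x-x/|x|$ otherwise. Take the compact set $X=\kappa^{-1}(Y)$ and $Q_1=Q_2\equiv Y$. With $V=\operatorname{span}\{y_1,\dots,y_n\}$, put
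$$O_i=\{x\in X:\ |x|<1,\ \text{or }x\notin V,\ \text{or }\langle x,y_i\rangle<0\}.$$
These open sets cover $X$. Indeed, if $x\in V$ and all $\langle x,y_i\rangle\ge0$, then $\sum_i\lambda_iy_i=0$ forces $x=0$. Define the relations by

- $r_1(x,y,z)$ holds iff $y=\kappa(x)$ and $z=\zeta(y)$;
- $r_2(x,y,z)$ fails iff $y=y_i$, $x\in O_i$ and $\langle u,z\rangle<b_i$ for some $i$.

Conditions (a) and (b) are clear. The map $W=\kappa^{-1}$ has compact graph, and each of its values is a point or a ball. Hence it has the KKM property as a map into $\mathbb R^d$, and so also as a map into the closed set $X$. The set in (d) is $X$ itself.

Suppose that (c) fails at $x$. Then $\kappa(x)\in\operatorname{co}\{y_i:x\in O_i\}$. If $|x|>1$, then $\kappa(x)$ is a positive multiple of $x$, so $x\in V$. The definition of $O_i$ then gives $\langle x,\kappa(x)\rangle<0$, which is impossible. If $|x|\le1$, then $\kappa(x)=0$, and by affine independence the total weight placed at $y_i$ is $\lambda_i$. This gives $\langle u,\zeta(0)\rangle<\sum_i\lambda_ib_i$, again a contradiction.

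Finally, every $x\in X$ lies in some $O_i$, and $r_2(x,y_i,z)$ then fails for all $z\in P_2(y_i)$. Thus (II) has no solution. □

## 3. Existence of concave approximations

We need to make a function convex in $y$ by operations that preserve convexity in $u$. Averages and maxima are such operations; Minkowski averaging is also used for smoothing in [9]. Bounded convex functions can be arbitrarily steep near the endpoints, so we take a penalized maximum over the averaging scale.

Fix a smooth probability density $\varphi$ with compact support in $(0,1)$, and put $D(y)=y(1-y)$. For a bounded Borel function $f$ on $[0,1]$, and for $0<y<1$, $\rho>0$, set

$$Af(y,\rho)=(1+\rho)\int_0^1f\Big(\frac{y+\rho x}{1+\rho}\Big)\varphi(x)\,dx.$$

We shall use the fact that the subgradients at $y$ of a convex function $g:[0,1]\to[-1,1]$ have absolute value at most $2/D(y)$.

**Lemma 3.** *There is an absolute constant $K\ge1$ with the following property. Let $0<\eta\le1$ and $f,g:[0,1]\to[-1,1]$, where $f$ is Borel, $g$ is convex and $|f-g|\le\eta^3$. Put $J(y)=[\eta D(y)/4,\eta]$ and*

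$$b(y,\rho)=K\eta(25+2y^2)-K\eta^3\Big(1+\frac{D(y)}\rho\Big)^2.$$

*Then $b(y,\rho)\ge0$ for $\rho\in J(y)$, and the function*

$$Tf(y)=\max_{\rho\in J(y)}\big(Af(y,\rho)+b(y,\rho)\big)$$

*is convex on $(0,1)$ and satisfies $g\le Tf\le g+30K\eta$ there.*

**Proof.** A change of variables gives
$$Af(y,\rho)=\int_0^1f(s)\,k(y,\rho,s)\,ds,\qquad k(y,\rho,s)=\frac{(1+\rho)^2}{\rho}\,\varphi\Big(s+\frac{s-y}\rho\Big).$$
Hence $Af$ is smooth. The kernel vanishes unless $|s-y|\le\rho$. On this set, the partial derivatives of $s+(s-y)/\rho$ in $(y,\rho)$ of order $j=1,2$ are $O(\rho^{-j})$. Therefore the second derivatives of $k$ in $(y,\rho)$ are $O(\rho^{-3})$ for $\rho\le1$, and those of $A(f-g)$ are $O(\eta^3\rho^{-2})$.

The function $Ag$ is jointly convex in $(y,\rho)$, because the perspective $(a,t)\mapsto t\,g(a/t)$ is convex. Writing $\partial_\beta=\partial_y+\beta\partial_\rho$ for a constant $\beta$, we obtain an absolute constant $C_0>0$ such that

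$$\partial_\beta^2Af\ge-C_0\eta^3\rho^{-2}\qquad(|\beta|\le1,\ 0<\rho\le1).\tag{4}$$

Set $K=2C_0+1$ and $\Phi=Af+b$. For $\rho\in J(y)$ we have $\eta^3(1+D/\rho)^2\le\eta(\eta+4)^2\le25\eta$, so $b\ge0$.

We first estimate $Tf$. Let $0<\rho\le\eta$. Then $|Af-Ag|\le2\eta$, and convexity gives $Ag(y,\rho)\le g(y)+\rho$. Hence

$$Af(y,\rho)\le g(y)+3\eta,\tag{5}$$

which implies $Tf\le g+30K\eta$.

For $\rho=\eta D(y)$, the subgradient bound shows that $g\ge g(y)-2\eta$ at all points involved in the average. Thus $Ag\ge g(y)-3\eta$ and $Af\ge g(y)-5\eta$. At this value of $\rho$ we also have $b\ge K\eta(21+2y^2)$, so
$$Tf(y)\ge g(y)+K\eta(16+2y^2)\ge g(y).$$
For $0<\rho\le\eta D(y)/4$, on the other hand, (5) gives $\Phi(y,\rho)\le g(y)+K\eta(12+2y^2)$. Consequently

$$Tf(y)=\max_{0<\rho\le\eta}\Phi(y,\rho).\tag{6}$$

We turn to convexity. Put $w=D/\rho$, $q=(1+w)^2$ and $v=D'-\beta w$. Since $D''=-2$, we have $\partial_\beta w=v/\rho$ and $\partial_\beta^2w=-2/\rho-2\beta v/\rho^2$. Hence

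$$\rho^2\partial_\beta^2q=2v^2-4\beta(1+w)v-4(\rho+D).\tag{7}$$

Fix $y_0\in(0,1)$ and a maximizer $\rho_0$ in (6). In the two cases below, all quantities are evaluated at $(y_0,\rho_0)$.

If $\rho_0<\eta$, choose $\beta=D'/(1+2w)$. Then $|\beta|\le1$ and $v=\beta(1+w)$. By (7) and the identity $(D')^2+4D=1$,
$$\rho_0^2\,\partial_\beta^2q=-2\beta^2(1+w)^2-4(\rho_0+D)\le-\tfrac12(D')^2-4D\le-\tfrac12 .$$
Together with (4), this yields $\partial_\beta^2\Phi\ge(K/2-C_0)\eta^3\rho_0^{-2}>0$.

If $\rho_0=\eta$, choose $\beta=0$. Now (7) gives $\eta^2\partial_\beta^2q\le2$, and so $\partial_\beta^2\Phi\ge(-C_0+4K-2K)\eta>0$.

In both cases the function $t\mapsto\Phi(y_0+t,\rho_0+\beta t)$ has positive second derivative at $0$. By (6), it is at most $Tf(y_0+t)$ for small $|t|$, with equality at $t=0$. Therefore the difference between $Tf$ and an affine function has no local maximum in $(0,1)$. Since $\Phi$ and the endpoints of $J$ are continuous, so is $Tf$. It follows that $Tf$ lies below each of its chords. □

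**Theorem 4.** *There is an absolute constant $C$ such that $\omega_Z(\varepsilon)\le C\varepsilon^{1/3}$ for every finite-dimensional normed space $Z$ and every $\varepsilon>0$. The concave map can be chosen with compact convex values.*

**Proof.** Let $P_1,P_2$ satisfy (1) and (2) on $[0,1]$, and put $\eta=(3\varepsilon)^{1/3}$. If $\eta>1$, the constant map $B$ suffices, since $P_1(y)\subseteq B\subseteq P_2(y)+2B$. Assume $\eta\le1$. For $\|u\|_*=1$, Lemma 1 and (2) give

$$h_1(\cdot,u)\le g_u\le h_2(\cdot,u)\le h_1(\cdot,u)+\varepsilon,\qquad|g_u|\le1.\tag{8}$$

To secure measurability, enumerate the rationals of $[0,1]$ and let $\sigma(y)$ be the first one, $s$, satisfying $|s-y|\le\varepsilon\min\{D(s),D(y)\}$. The map $\sigma$ is Borel, has countable range and fixes $0$ and $1$. Hence $f_u(y)=h_2(\sigma(y),u)$ is Borel in $y$ and sublinear in $u$. For $\|u\|_*=1$, the subgradient bound gives $|g_u\circ\sigma-g_u|\le2\varepsilon$, and therefore $|f_u-g_u|\le3\varepsilon=\eta^3$.

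Define
$$H(y,u)=\begin{cases}\displaystyle\max_{\rho\in J(y)}\big(Af_u(y,\rho)+b(y,\rho)\|u\|_*\big),&0<y<1,\\[2mm] h_2(y,u)+30K\eta\|u\|_*,&y\in\{0,1\}.\end{cases}$$
As $b\ge0$, the function $H(y,\cdot)$ is finite and sublinear. It is thus the support function of a nonempty compact convex set $P(y)$.

Let $\|u\|_*=1$. By Lemma 3, on $(0,1)$ the function $H(\cdot,u)$ is convex and lies between $g_u$ and $g_u+30K\eta$. A convex function on $[0,1]$ is upper semicontinuous at the endpoints, so
$$\limsup_{y\downarrow0}H(y,u)\le g_u(0)+30K\eta\le H(0,u),$$
and likewise at $1$. Thus $H(\cdot,u)$ is convex on $[0,1]$, and $P$ is concave by Lemma 1. Finally, (8) yields $P_1(y)\subseteq P(y)\subseteq P_2(y)+30K\eta B$. □

## 4. Optimality of the cube root

Our example is the truncated epigraph of the $\ell_1$-norm over a moving box in $\mathbb R^n$. Each single inclusion (1) can be repaired by changing the last coordinate by at most $4$. A nearby concave map, however, has to change it by an amount of order $n^2$.

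Let $n\ge8$ be even and write $x_+=\max\{x,0\}$. For $x\in\mathbb R$, $s\in[0,n]$ and $j=1,\dots,n$, put
$$I(x)=\big[x-2(|x|-1)_+,\ x+2(|x|-1)_+\big],\qquad I_j(s)=I(2s-2j+1).$$
Each $I_j$ is concave, since its midpoint is affine and its radius is convex. Its values lie in $[-6n,6n]$, and

$$I_j(j-1)=\{-1\},\qquad I_j(j)=\{1\}.\tag{9}$$

The distance from $0$ to $I(x)$ is at most $1$, and it vanishes for $|x|\ge2$. At most two of the numbers $2s-2j+1$ lie in $(-2,2)$, so

$$\sum_{j=1}^n\operatorname{dist}(0,I_j(s))\le2.\tag{10}$$

Consider the nonempty polytopes
$$F(s)=\{(z,t)\in\mathbb R^n\times\mathbb R:\ z_j\in I_j(s)\text{ for all }j,\ \ \|z\|_1\le t\le6n^2\}.$$

**Lemma 5.** *For every convex combination $s=\sum_i\lambda_is_i$ in $[0,n]$,*
$$F(s)\subseteq\sum_i\lambda_iF(s_i)+\big(\{0\}\times[-4,0]\big).$$

**Proof.** Let $(z,t)\in F(s)$ and fix $j$. Let $a_i$ be the point of $I_j(s_i)$ nearest to $0$, and put $a=\sum_i\lambda_ia_i$. Let $e_i$ be the right endpoint of $I_j(s_i)$ if $z_j\ge a$, and the left endpoint otherwise. Since $I_j$ is concave, there is $\theta\in[0,1]$ with $z_j=a+\theta\sum_i\lambda_i(e_i-a_i)$.

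Set $z^i_j=a_i+\theta(e_i-a_i)\in I_j(s_i)$. Then $\sum_i\lambda_iz_j^i=z_j$, and the differences $z^i_j-a_i$ have a common sign. Hence
$$\sum_i\lambda_i|z^i_j|\le\sum_i\lambda_i|a_i|+|z_j-a|\le|z_j|+2\sum_i\lambda_i\operatorname{dist}(0,I_j(s_i)).$$
Summing over $j$ and using (10), we get $\sum_i\lambda_i\|z^i\|_1\le t+4$.

Put $t'=\max\{t,\sum_i\lambda_i\|z^i\|_1\}$. Then $t\le t'\le t+4$ and $t'\le6n^2$. We can therefore choose $t_i\in[\|z^i\|_1,6n^2]$ with $\sum_i\lambda_it_i=t'$. Now $(z^i,t_i)\in F(s_i)$ and $(z,t)=\sum_i\lambda_i(z^i,t_i)+(0,t-t')$. □

**Theorem 6.** *Let $1\le p\le\infty$, let $n\ge8$ be even, and let $Z=\ell_p^{n+1}$. Put $\varepsilon_n=1/(6n^{3+1/p})$. There is a polytope-valued map $P_1:[0,1]\rightrightarrows Z$, which is $1$-Lipschitz for the Hausdorff distance, such that $P_1$ and $P_2=P_1+\varepsilon_nB$ satisfy* (1) *and* (2) *with $\varepsilon=\varepsilon_n$, and*
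$$\gamma(P_1,P_2)\ge\frac1{384\,n^{1+1/p}}.$$
*In particular, $\sup_Z\omega_Z(\varepsilon)\ge\varepsilon^{1/3}/3072$ for $0<\varepsilon\le1$.*

**Proof.** Put $R=24n^{1+1/p}$, so that $\varepsilon_n=4/(n^2R)\le1/(16R)$. Define
$$L(z,t)=R^{-1}(z,t/n^2),\qquad P_1(y)=L\big(F(ny)\big).$$
The points of $P_1(y)$ have norm at most $(6n^{1+1/p}+6)/R\le1/2$. This gives (2), and Lemma 5 gives (1).

The endpoints of each $I_j$ are $6$-Lipschitz. Given $(z,t)\in F(s)$, project each $z_j$ onto $I_j(s')$ to obtain $z'$, and put $t'=\max\{t,\|z'\|_1\}$. Then $(z',t')\in F(s')$, $\|z'-z\|_\infty\le6|s-s'|$ and $|t'-t|\le6n|s-s'|$. After rescaling, this shows that $P_1$ is $1$-Lipschitz.

Suppose that $\gamma(P_1,P_2)<1/(16R)$. Then some concave $P$ satisfies $P_1\subseteq P\subseteq P_1+(8R)^{-1}B$. The map $G(s)=L^{-1}P(s/n)$ is concave, and

$$F(s)\subseteq G(s)\subseteq F(s)+\Big(\big[-\tfrac18,\tfrac18\big]^n\times\big[-\tfrac{n^2}8,\tfrac{n^2}8\big]\Big).\tag{11}$$

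For $k=0,\dots,n$ set
$$u_k(z,t)=\sum_{j\le k}z_j-\sum_{j>k}z_j-t,\qquad m_k=\sup_{G(k)}u_k .$$
Since $u_k\le0$ on $F(k)$, (11) gives

$$m_k\le\frac{n+n^2}8<\frac{n^2}4 .\tag{12}$$

Let $0<k<n$. The point with $z_k=1$, $z_{k+1}=-1$, $t=2$ and all other coordinates zero belongs to $F(k)$. Hence $m_k\ge0$.

By (9) and (11), we have $z_{k+1}\ge1/2$ on $G(k+1)$ and $z_k\le-1/2$ on $G(k-1)$. The identities $u_k=u_{k+1}-2z_{k+1}=u_{k-1}+2z_k$ then imply
$$\sup_{G(k+1)}u_k\le m_{k+1}-1,\qquad\sup_{G(k-1)}u_k\le m_{k-1}-1 .$$
As $G(k)\subseteq\frac12G(k-1)+\frac12G(k+1)$, we obtain
$$m_k\le\tfrac12(m_{k-1}+m_{k+1})-1 .$$
This says that the sequence $m_k+k(n-k)$ is convex. Consequently
$$\frac{n^2}4\le m_{n/2}+\frac{n^2}4\le\max\{m_0,m_n\},$$
which contradicts (12). Thus $\gamma(P_1,P_2)\ge1/(16R)$, as claimed.

For the last assertion take $p=\infty$, and let $n$ be the least even integer with $n\ge\max\{8,\varepsilon^{-1/3}\}$. Then $\varepsilon_n\le\varepsilon$ and $n\le8\varepsilon^{-1/3}$. □

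Theorems 4 and 6 together prove (3).

## 5. Particular cases

Call $F:[0,1]\rightrightarrows Z$ *$\varepsilon$-concave* if
$$F(\lambda y+(1-\lambda)y')\subseteq\lambda F(y)+(1-\lambda)F(y')+\varepsilon B\qquad(y,y',\lambda\in[0,1]).$$

**Corollary 7.** *Let $0<\varepsilon\le1$, and let $F$ be $\varepsilon$-concave with nonempty compact convex values contained in $B$. There is a concave map $P$ with compact convex values such that*
$$F(y)\subseteq P(y)\subseteq F(y)+C'\varepsilon^{1/3}B\qquad(0\le y\le1),$$
*where $C'$ is an absolute constant. The uniform Hausdorff distance from such maps $F$ to the concave maps admits no bound $o(\varepsilon^{1/3})$ independent of $Z$, even for $1$-Lipschitz $F$.*

**Proof.** On an interval, combinations of two points suffice to compute a convex envelope. By Lemma 1, $F$ is therefore $(F+\varepsilon B)$-concave. Apply Theorem 4 to the maps $\frac12F$ and $\frac12(F+\varepsilon B)$.

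For the second assertion take $F=P_1$ from Theorem 6 with $p=\infty$. If a concave map $P$ is at uniform Hausdorff distance less than $\delta$ from $F$, then the concave map $P+\delta B$ lies between $F$ and $F+2\delta B$. Hence $2\delta\ge\gamma(P_1,P_2)$. □

**Corollary 8.** *There is an absolute constant $c>0$ such that $\sup_m\omega_{\ell_2^m}(\varepsilon)\ge c\,\varepsilon^{3/7}$ for $0<\varepsilon\le1$.*

**Proof.** Use Theorem 6 with $p=2$ and the least even $n\ge\max\{8,\varepsilon^{-2/7}\}$. □

When $Z=\mathbb R$, condition (1) gives an exact sandwich: by Lemma 1, the map $y\mapsto[-g_{-1}(y),g_1(y)]$ is concave and lies between $P_1$ and $P_2$. In the plane even a linear estimate fails. The inequality used below is of the staircase type familiar in the study of separate and rank-one convexity (see [10]).

**Example 9.** *For the Euclidean plane $Z$, there is $c>0$ such that $\omega_Z(\varepsilon)\ge c\,\varepsilon^{2/3}$ for $0<\varepsilon\le1$.*

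Let $0<\tau\le1$ and $\psi(t)=t_+^3/3-\tau^2t_+$. The function $\tilde\psi(t)=\psi(\max\{t,\tau\})$ is convex, and $0\le\psi-\tilde\psi\le\tau^3$. On $[0,1]\times[-1,2]$ define
$$f(y,a)=\psi(a-y)+\frac{y^3}3-ay^2=\psi(y-a)+\frac{a^3}3-a^2y-\tau^2(a-y).$$
Replacing $\psi$ by $\tilde\psi$ in the first expression gives a function $f_1$, convex in $a$, with $|f_1|\le4$. The same replacement in the second expression gives a function $f_2$, convex in $y$. Both lie between $f-\tau^3$ and $f$.

Put $\ell(a,v)=5(|2a-v|-2v)$ and
$$h(y,(a,v))=\begin{cases}\max\{vf_1(y,a/v),\ \ell(a,v)\},&v>0,\ -v\le a\le2v,\\ \ell(a,v),&\text{otherwise}.\end{cases}$$
Since $\ell(-1,1)=\ell(2,1)=5$, the function $h(y,\cdot)$ agrees with $\ell$ near each nonzero point of the two boundary rays. It is positively homogeneous, continuous, and locally convex away from $0$. Hence it is convex on every line missing $0$, and by continuity on every line. It is therefore the support function of a compact convex set $E(y)\subseteq20B$. Moreover, $h(y,(a,1))=f_1(y,a)$ for $0\le a\le1$, because $\ell(a,1)\le-5$ there.

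Replacing $f_1$ by $f_2$ shows that $h(\cdot,u)$ is within $\tau^3|u|$ of a convex function. Thus $E$ is $(E+2\tau^3B)$-concave.

Suppose that $G$ is concave and $E\subseteq G\subseteq E+\delta B$. Let $g(y,a)$ be the support function of $G(y)$ at $(a,1)$. Then $g$ is convex in each variable, and $|g-f|\le\delta':=\sqrt2\,\delta+\tau^3$ on $[0,1]^2$.

Put $t_k=k/(2N)$ and $\mu_k=t_k/t_{k+1}$. For $N\le k<2N$, convexity in $y$ and then in $a$ gives
$$g(t_k,t_k)\le\mu_k^2\,g(t_{k+1},t_{k+1})+(1-\mu_k)\big(g(0,t_k)+\mu_k\,g(t_{k+1},0)\big).$$
Divide by $t_k^2$ and sum over $k$. The diagonal terms telescope, and the remaining coefficients on each side add up to $4$. Replacing $g$ by $f$ and letting $N\to\infty$, we obtain
$$4f(\tfrac12,\tfrac12)\le f(1,1)+\int_{1/2}^1\frac{f(0,t)+f(t,0)}{t^3}\,dt+8\delta' .$$
The left side is $-1/3$, while $f(1,1)=-2/3$ and the integral equals $1/3-\tau^2$. Hence $\tau^2\le8\delta'\le12\delta+8\tau^3$.

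The maps $P_1=E/22$ and $P_2=(E+2\tau^3B)/22$ satisfy (1) and (2) with $\varepsilon=\tau^3/11$, and we have shown that $\gamma(P_1,P_2)\ge(\tau^2-32\tau^3)/264$. This proves the claim for small $\varepsilon$. Since $\omega_Z$ is nondecreasing, it follows for all $0<\varepsilon\le1$ with a smaller constant.

**Remark 1.** We have not determined the optimal exponents in the last two settings. By Theorem 4 and Corollary 8, the dimension-free exponent for Euclidean spaces lies in $[1/3,3/7]$. By Example 9, the exponent for the plane lies in $[1/3,2/3]$.
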